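# THE MEMORY PRICE OF SEQUENTIAL COHERENCE IN RECURSIVE BAYESIAN ESTIMATION

Claude

*Autonomous unpublished manuscript*

An observer with limited memory is called *sequentially coherent* if its posterior remains exactly valid under every stopping rule based on its own states. We study this requirement for $T$ independent observations on a cube, drawn from a regular $d$-parameter model whose mixed likelihoods factor uniquely. Generic smooth models have this property, and so does a normal signal in uniform clutter. In such models no nontrivial Bayes-closed description of Kulhavý's linear form is sequentially coherent. If a fixed fraction $\varepsilon<1/d$ of the Fisher information may be lost and a vanishing overflow probability is allowed, the best coherent observer needs $T^{(r+d)/2+o(1)}$ states, except possibly at threshold values of $\varepsilon$. Here $r$ is the least rank of a single-observation channel that suffices for this accuracy at each parameter value. For scalar data the memory is of order $\varepsilon^{-1/2}\log T$ bits, which a plain histogram attains. Without coherence, $d\log_2T+O(1)$ bits suffice for every fixed $\varepsilon$.

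## 1. INTRODUCTION

A recursive Bayes estimator can seldom store its posterior density. Kulhavý [1] asked which reduced descriptions of the density can be updated without error, and arrived at linear functionals of its logarithm. These *Bayes-closed* descriptions are coherent in the sense that the limited observer and the ideal one always agree on the stored numbers. It is pointed out in [1] that this is narrower than coherence in the sense of de Finetti. We determine the memory needed to strengthen it in that direction.

Exact data reduction is known to be rigid. Under regularity conditions, sufficient statistics of fixed dimension exist only in exponential families [2, 3], and order invariance of natural-gradient learning leads to the same families [4]. Approximate reduction is much cheaper. A completed sample can be compressed to about $\frac d2\log_2T$ bits [5], and polynomial approximation of the log-likelihood gives accurate additive statistics [6]. The study of finite-state inference, going back to work such as [7], has recently produced sharp risk rates for a normal mean [8]. These results do not cover an observer that may discard any part of the incoming data but must be exactly Bayesian about everything it has accepted.

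That is the observer considered here. It reports the conditional density of the parameter given its memory. We require that an opponent who has watched its earlier states cannot profit, on average, by betting at the reported odds. The requirement is in the spirit of dynamic coherence [9, 10], and its analogue for sensors is called unit sensory capacity [11]. The ideal observer meets it. So does an observer that quantizes the data and keeps the histogram.

Quantization serves in [1] only as a convenient assumption. We show that, in models with a unique factorization property, a coherent observer can do little better. The lower bound allows the observer to be randomized, adaptive, time-varying and dependent on the order of the data. We know of no earlier memory bound under this requirement.

Section 2 introduces the models. Section 3 shows that a coherent state determines the unordered list of everything the observer has accepted, and derives the lower bound. Section 4 constructs an observer attaining it up to logarithmic factors. Section 5 expresses the result in terms of the information loss and compares it with Bayes-closed descriptions. Section 6 lists the limitations.

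## 2. PRELIMINARIES

### 2.1 Model and observers

The observations $y_1,y_2,\dots$ lie in $\mathscr Y=[0,1]^k$. Given $\theta$, they are independent with density $m(y;\theta)$. The parameter lies in a compact box $\Theta\subset\mathbb R^d$ with nonempty interior and has a positive continuous prior density $p(\theta)$. Put
$$\psi_\theta=\nabla_\theta\ln m(\cdot\,;\theta),\qquad J(\theta)=\mathsf E_\theta\,\psi_\theta\psi_\theta^{\top}.$$
The model is *regular* if $m$ is positive and $C^3$ on $\mathscr Y\times\Theta$, distinct parameters give distinct densities, and $J$ is everywhere positive definite. Constants $c,C>0$ may change from line to line and never depend on $T$.

An *observer* with horizon $T$ has a constant initial state $S_0$ and finitely many states at each time. It draws $S_t$ with probabilities $K_t(\cdot\mid S_{t-1},y_t)$, measurable in $y_t$. Nothing but $S_t$ is carried to the next step, and the observer reports $p(\theta\mid S_t)$. States and transitions of probability zero are deleted. As $m>0$, these do not depend on $\theta$.

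Let $J_T(\theta)$ be the Fisher information of $S_T$. The *loss* of the observer at $\theta$ is
$$1-\frac{\operatorname{tr}\big(J(\theta)^{-1}J_T(\theta)\big)}{dT}. \tag{1}$$

A sequence of observers, one for each large $T$, *fits into $M_T$ states* if there are sets $A_t$ of at most $M_T$ states such that
$$\sup_\theta \mathsf P_\theta(S_t\notin A_t\text{ for some }t\le T)\to0\qquad(T\to\infty). \tag{2}$$
Thus a memory of $\lceil\log_2M_T\rceil$ bits rarely overflows. Our lower bound applies in particular to memories that never overflow.

### 2.2 Channels

A *channel* is a finite family $W=(w_z)$ of nonnegative measurable functions on $\mathscr Y$ with sum one. From $y$ it produces the output $Z=z$ with probability $w_z(y)$. Functions equal almost everywhere are identified, and zero functions are omitted. The *rank* of $W$ is $\dim\operatorname{span}\{w_z\}-1$. A quantizer with $r+1$ cells has rank $r$, but a channel of rank $r$ may have any number of outputs.

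Write $q_z(\theta)=\mathsf E_\theta w_z$ and $J_W=\sum_z\nabla q_z\nabla q_z^{\top}/q_z$. The score of $Z$ is $\mathsf E_\theta[\psi_\theta\mid Z]$, so $J_W\preceq J$. The loss of the channel is
$$\delta(W,\theta)=1-\tfrac1d\operatorname{tr}(J^{-1}J_W)=\tfrac1d\,\mathsf E_\theta\big|J^{-1/2}\big(\psi_\theta-\mathsf E_\theta[\psi_\theta\mid Z]\big)\big|^2. \tag{3}$$
Define
$$\delta_r(\theta)=\inf_{\operatorname{rank}W\le r}\delta(W,\theta),\qquad \delta_r=\sup_\theta\delta_r(\theta). \tag{4}$$
Then $1=\delta_0\ge\delta_1\ge\cdots$, and fine quantization shows that $\delta_r\to0$.

### 2.3 Factorial models

For a probability measure $\nu$ on $\mathscr Y$, define the *mixed likelihood* $m(\nu;\theta)=\int m(y;\theta)\,\nu(\mathrm dy)$. We call the model *factorial* if, for every $t$, the relation
$$\prod_{j=1}^t m(\nu_j;\theta)\ \propto\ \prod_{j=1}^t m(\nu'_j;\theta)\qquad\text{on }\Theta \tag{5}$$
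implies that $(\nu'_j)$ is a permutation of $(\nu_j)$.

**Example 1** (a signal in clutter). Let $\theta=(\alpha,\beta)$, where $\alpha$ ranges over a compact subinterval of $(0,1)$ and $\beta$ over a box in $\mathbb R^k$. Put
$$m(y;\theta)=1-\alpha+\alpha g(y;\beta),$$
where $g(\cdot\,;\beta)$ is the density on $\mathscr Y$ proportional to $e^{-|y-\beta|^2/2}$. The model is regular, because the functions $1$, $g(y;\beta)$ and $y_ig(y;\beta)$, taken for distinct $\beta$, are linearly independent.

It is also factorial. We have $m(\nu;\theta)=1+\alpha G_\nu(\beta)$ with $G_\nu=\int g\,\mathrm d\nu-1$. Relation (5) is a polynomial identity in $\alpha$, and $\alpha=0$ shows that its constant is one. Hence, for each $\beta$, the numbers $G_{\nu'_j}(\beta)$ are a permutation of the $G_{\nu_j}(\beta)$. Each permutation works on a closed set of $\beta$, so one of them works on an open set. Uniqueness of the Laplace transforms of the measures $e^{-|y|^2/2}\nu_j(\mathrm dy)$ gives the claim.

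The next lemma is a variant of Mattner's theorem that order statistics are generically complete in smooth parametric models [12].

**Lemma 1.** Among the positive $C^3$ densities $m(y;\theta)$, with the $C^3$ topology, the non-factorial models form a set of the first Baire category.

*Proof.* For positive integers $t,n,i$, let $\mathscr N_{t,n,i}$ consist of the models admitting a relation (5) in which, under every permutation, some paired measures differ by at least $1/i$ in a moment of degree at most $n$. These sets cover the non-factorial models. They are closed, since the probability measures on $\mathscr Y$ form a weakly compact set. We show that they have no interior.

Approximate a given model by a polynomial in $(y,\theta)$, and add a function of $\theta$ to restore the normalization. All its densities then lie in the affine space $\mathscr H$ of polynomials in $y$ with integral one and degree at most $n'$, for some $n'\ge n$.

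Let $L$ be the dimension of the space of polynomial functions of degree at most $t$ on $\mathscr H$. The $L$-tuples of points on which no nonzero such function vanishes identically are dense, being the complement of the zero set of a nonzero determinant. Fix distinct $\theta_1,\dots,\theta_L$. An arbitrarily small perturbation by bump functions of $\theta$ makes $(m(\cdot\,;\theta_l))_{l\le L}$ such a tuple.

For the perturbed model, (5) implies $\prod_j\int h\,\mathrm d\nu_j=c\prod_j\int h\,\mathrm d\nu'_j$ for every $h\in\mathscr H$. By homogeneity and continuity this holds for all polynomials $h$ of degree at most $n'$. A product of linear forms determines its factors up to order and scalars, and $h=1$ shows that the scalars equal one. So the perturbed model is outside $\mathscr N_{t,n,i}$. □

The regular models form an open subset of this Baire space. A generic regular model is therefore factorial.

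## 3. SEQUENTIALLY COHERENT DESCRIPTION OF POSTERIOR

### 3.1 Problem formulation

**Requirement** (sequential coherence). For $t=1,\dots,T$, almost surely,
$$p(\theta\mid S_{t-1},S_t)=p(\theta\mid S_t). \tag{6}$$

From now on, "coherent" refers to (6). The states form a Markov chain given $\theta$. By induction, (6) is therefore equivalent to
$$p(\theta\mid S_1,\dots,S_t)=p(\theta\mid S_t),\qquad t=1,\dots,T. \tag{7}$$
Consequently the report stays valid upon learning that a stopping rule based on the states has just stopped. Conversely, validity under the rules "stop at $t$ if $S_{t-1}=s$, and otherwise never" gives (6).

Our problem is: *how many states does a coherent observer need in order to have loss at most $\varepsilon$ at every $\theta$?*

### 3.2 What a coherent state remembers

At time $t$ the observer is about to apply the channel $W_t=(K_{t+1}(s'\mid S_t,\cdot))_{s'}$. Let $\nu_t$ be the probability measure with density proportional to $K_t(S_t\mid S_{t-1},\cdot)$. It records what the transition says about $y_t$.

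**Lemma 2.** For a coherent observer, along every path ending in $S_t=s$,
$$\mathsf P_\theta(S_t=s)\ \propto\ \prod_{j=1}^t m(\nu_j;\theta). \tag{8}$$
If the model is factorial, the multiset $\{\nu_1,\dots,\nu_t\}$ is a function of $(t,S_t)$.

*Proof.* The probability of the pair $S_{t-1}=s'$, $S_t=s$ is proportional to $\mathsf P_\theta(S_{t-1}=s')\,m(\nu_t;\theta)$. By (6) it is also proportional to $\mathsf P_\theta(S_t=s)$. Induction gives (8). Two paths ending in the same state thus satisfy (5). □

Let $\Lambda_t(\theta)$ be $\ln\mathsf P_\theta(S_t=s)$ evaluated at $s=S_t$. In a regular model the derivatives of $\ln m(\nu;\theta)$ of orders one to three are bounded uniformly in $\nu$. By (8), those of $\Lambda_t$ are bounded by $Ct$. Every channel satisfies $\sum_z\nabla q_z=0$ and $\sum_z\nabla^2q_z=0$. Hence
$$\nabla\Lambda_t(\theta)\qquad\text{and}\qquad\nabla^2\Lambda_t(\theta)+\sum_{j<t}J_{W_j}(\theta) \tag{9}$$
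are $\mathsf P_\theta$-martingales that start at zero and have bounded increments. Taking the covariance of the first, we find that the loss of a coherent observer equals
$$\frac1T\sum_{t<T}\mathsf E_\theta\,\delta(W_t,\theta). \tag{10}$$

The Bayes-closed descriptions of [1, Results 1 and 2] have the form
$$\chi_t=\chi_0+\sum_{j\le t}f(y_j),\qquad f_i(y)=\int\ln m(y;\theta)\,h_i(\mathrm d\theta),\quad i=1,\dots,n, \tag{11}$$
where the $h_i$ are finite signed measures of total mass zero. Requirement (6) also makes sense for these real-valued states. A rank argument of the classical kind [3] shows that they violate it.

**Result 1.** Let the model be regular and factorial, and let $f:\mathscr Y\to\mathbb R^n$ be $C^1$ and nonconstant. Then $S_t=\sum_{j\le t}f(y_j)$ violates (6) for some $t\le n+1$. In particular, no nontrivial description (11) is coherent up to time $n+1$.

*Proof.* Suppose (6) holds up to $t=n+1$. Let $\nu^z$ be the conditional law of a uniform $y$ given $f(y)=z$. For almost every $z$ it is carried by $f^{-1}(z)$. By (7), almost surely,
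$$p(\theta\mid S_t)\propto p(\theta)\prod_{j\le t} m(\nu^{f(y_j)};\theta).$$
Outside a null set of samples, equal values of $S_t$ therefore imply equal multisets $\{f(y_j)\}$.

Let $f_1$ be a nonconstant component. Choose open sets $O_1,\dots,O_t$ on which $\nabla f_1\ne0$ and whose images under $f_1$ are disjoint. On $\prod_jO_j$ the map $F=(f_1(y_j))_{j\le t}$ has rank $t$, and outside a null set it is determined by $S_t$.

On some open subset $S_t$ has constant rank, at most $n$. There are then local coordinates $(u,v)$, with $\dim u\le n$, in which $S_t$ depends only on $u$. By Fubini's theorem and continuity, $F$ depends only on $u$ too. This contradicts its rank being $n+1$. □

### 3.3 Two auxiliary bounds

By Lemma 2, a coherent state carries many martingales. The observer controls their increments adaptively, so a central limit theorem is not available. We use instead a discrete occupation bound of the Aleksandrov–Krylov type, cf. [13], and give a direct proof.

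**Lemma 3.** Let $S_0,\dots,S_T$ be a finite Markov chain with $S_0$ constant. Let $X_t=x_t(S_t)\in\mathbb R^r$ be a martingale for its filtration, with $X_0=0$ and $|X_{t+1}-X_t|\le b$. Let $G$ be a set of pairs $(t,s)$, $t<T$, at which
$$\operatorname{Cov}(X_{t+1}\mid S_t=s)\succeq\gamma I,\qquad\gamma>0.$$
Then, for every $\lambda>0$,
$$\mathsf E\,\#\{t:(t,S_t)\in G\}\le|G|\Big(\frac{4b}{\gamma\lambda}\Big)^r+\lambda b\sqrt T. \tag{12}$$

*Proof.* For $u\in\mathbb R^r$ with $|u|\le\lambda$, put
$$F_t(s)=\mathsf E\big[\#\{j\ge t:(j,S_j)\in G\}-\lambda|X_T|\ \big|\ S_t=s\big],$$
$$H_t(u)=\max_s\{F_t(s)-u\cdot x_t(s)\}.$$
Then $H_T(u)\le0$ and $H_0(u)=F_0(S_0)$. For fixed $t<T$, the variable
$$D_u=H_{t+1}(u)-F_{t+1}(S_{t+1})+u\cdot X_{t+1}$$
is nonnegative. The Markov and martingale properties give
$$F_t(s)-u\cdot x_t(s)=H_{t+1}(u)+1_G(t,s)-\mathsf E[D_u\mid S_t=s].$$
Let $B_{t,s}=\{u:\mathsf E[D_u\mid S_t=s]<1\}$. The difference $H_t(u)-H_{t+1}(u)$ is at most one, and it is positive only if $u\in B_{t,s}$ for some $(t,s)\in G$. Summing over $t$,
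$$F_0(S_0)\le\sum_{(t,s)\in G}1_{B_{t,s}}(u). \tag{13}$$

Let $(t,s)\in G$ and $u,u'\in B_{t,s}$, and condition on $S_t=s$. Then $\mathsf E|D_u-D_{u'}|<2$. Centring this difference gives $\xi=(u-u')\cdot(X_{t+1}-X_t)$, so $\mathsf E|\xi|<4$. Hence
$$\gamma|u-u'|^2\le\mathsf E\,\xi^2\le4b|u-u'|,$$
and $B_{t,s}$ has diameter at most $4b/\gamma$. Now average (13) over the ball $|u|\le\lambda$ and use $\mathsf E|X_T|\le b\sqrt T$. □

The second bound supplies the covariance needed in Lemma 3.

**Lemma 4.** Let the model be regular, $r\ge1$, and $\varepsilon'<\delta_{r-1}(\theta_0)$. There are a neighbourhood $U$ of $\theta_0$ in $\Theta$, a finite set $\Phi\subset C(\mathscr Y)$ and $\gamma>0$ with the following property. Whenever $\theta\in U$ and $\delta(W,\theta)\le\varepsilon'$, some $\varphi\in\Phi^r$ satisfies
$$\operatorname{Cov}_\theta\big(\mathsf E_\theta[\varphi\mid Z]\big)\succeq\gamma I. \tag{14}$$

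*Proof.* Let $(\varphi_l)$ be dense in $C(\mathscr Y)$. If the claim fails, there are $\theta_j\to\theta_0$ and channels $W^j$ with $\delta(W^j,\theta_j)\le\varepsilon'$ such that every $r$-tuple from $\varphi_1,\dots,\varphi_j$ gives a covariance (14) with an eigenvalue below $1/j$.

Under $\theta_j$, the conditional law of $y$ given the output of $W^j$ is a random probability measure. Let $\Pi_j$ be its distribution. By compactness we may assume that $\Pi_j\to\Pi$ weakly. The barycentre of $\Pi$ is the law of $y$ under $\theta_0$. Since $\psi_{\theta_j}\to\psi_{\theta_0}$ uniformly,
$$J_{W^j}(\theta_j)\to J_\Pi:=\operatorname{Cov}_\Pi\Big(\int\psi_{\theta_0}\,\mathrm d\nu\Big).$$

Under $\Pi$, any $r$ of the variables $\int\varphi_l\,\mathrm d\nu$ have singular covariance. On the support of $\Pi$, all of them are therefore affine functions of at most $r-1$ among them. It follows that the support spans a space of measures of dimension at most $r$.

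Partition the support into finitely many Borel sets $E_z$. The measures $\int_{E_z}\nu\,\Pi(\mathrm d\nu)$ lie in that space and add up to the barycentre. Their densities with respect to the barycentre form a channel of rank at most $r-1$. The score of its output $z$ is the $\Pi$-average of $\int\psi_{\theta_0}\mathrm d\nu$ over $E_z$. Its information at $\theta_0$ thus tends to $J_\Pi$ as the mesh of the partition tends to zero. This gives $\delta_{r-1}(\theta_0)\le\varepsilon'$, a contradiction. □

### 3.4 Lower bound on memory

**Result 2.** Let the model be regular and factorial, $r\ge1$, and $0<\varepsilon<\min\{\delta_{r-1},1/d\}$. If coherent observers with loss at most $\varepsilon$ at every $\theta$ fit into $M_T$ states, then for all large $T$
$$M_T\ge c\,T^{(r+d)/2}, \tag{15}$$
where $c>0$ depends only on the model, $r$ and $\varepsilon$.

*Proof.* Choose $\theta_0$ and $\varepsilon'$ with $\varepsilon<\varepsilon'<\min\{\delta_{r-1}(\theta_0),1/d\}$. Take $U,\Phi,\gamma$ from Lemma 4, put $a=(1-\varepsilon/\varepsilon')/5$, and fix $\theta\in U$.

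*Step 1: many times are informative.* Call a time $t<T$ *efficient* if $\delta(W_t,\theta)\le\varepsilon'$. By (10) and Markov's inequality, the expected number of efficient times is at least $5aT$. At such a time, (3) and $J_{W_t}\preceq J$ give
$$J_{W_t}(\theta)\succeq(1-d\varepsilon')J(\theta)\succeq\mu I,$$
with $\mu>0$ independent of $\theta$.

Call a pair $(t,s)$ *localized at $\theta$* if, when $S_t=s$,
$$|\nabla\Lambda_t(\theta)|\le\Gamma\sqrt T,\qquad-\nabla^2\Lambda_t(\theta)\succeq\tfrac12\mu aT\,I. \tag{16}$$
Discard the first $\lceil aT\rceil$ efficient times. At the remaining ones $\sum_{j<t}J_{W_j}\succeq\mu aT\,I$. So (16) holds there unless the first martingale in (9) exceeds $\Gamma\sqrt T$ in norm or the second exceeds $\mu aT/2$.

By Chebyshev's inequality, this exception has probability at most $C/\Gamma^2+C/T$ at each $t$. This is at most $a$ for a suitable constant $\Gamma$ and large $T$. By (2), also $\mathsf P_\theta(S_t\notin A_t)\le a$. The expected number of efficient times with $S_t\in A_t$ and $(t,S_t)$ localized at $\theta$ is therefore at least
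$$5aT-\lceil aT\rceil-2aT\ge aT.$$

*Step 2: each parameter value needs many states.* For $\varphi\in\Phi^r$, let $G_\varphi$ consist of the pairs $(t,s)$, with $t<T$ and $s\in A_t$, that are localized at $\theta$ and whose channel satisfies (14). By Step 1 and Lemma 4, some $G_\varphi$ is visited at least $a'T$ times in expectation, where $a'=a/|\Phi|^r$. For this $\varphi$ put
$$X_t=\sum_{j\le t}\left(\frac{\int\varphi(y)\,m(y;\theta)\,\nu_j(\mathrm dy)}{m(\nu_j;\theta)}-\mathsf E_\theta\varphi\right).$$
The $j$-th term equals $\mathsf E_\theta[\varphi(y_j)\mid S_{j-1},S_j]-\mathsf E_\theta\varphi$. Thus $X_t$ is a martingale whose increments are bounded by a constant $b$ depending only on $\Phi$ and $r$.

By Lemma 2, $X_t$ is a function of $(t,S_t)$. Lemma 3 with $\lambda=a'\sqrt T/(2b)$ now gives $|G_\varphi|\ge cT^{1+r/2}$. Hence, uniformly in $\theta\in U$,
$$\#\{(t,s):\ t<T,\ s\in A_t,\ (t,s)\text{ localized at }\theta\}\ge cT^{1+r/2}. \tag{17}$$

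*Step 3: each state serves few parameter values.* The third derivatives of $\Lambda_t$ are bounded by $CT$. We can therefore cover $\Theta$ by a fixed number of boxes on each of which $\nabla^2\Lambda_t$ varies by at most $\mu aT/4$.

Suppose $(t,s)$ is localized at two points $\theta,\theta'$ of one box. Then $-\nabla^2\Lambda_t\succeq\frac14\mu aT\,I$ throughout that box, so
$$\tfrac14\mu aT\,|\theta-\theta'|\le|\nabla\Lambda_t(\theta)-\nabla\Lambda_t(\theta')|\le2\Gamma\sqrt T.$$
The set of parameters at which a given pair is localized thus has volume at most $CT^{-d/2}$. Integrating (17) over $U$ yields $TM_T\cdot CT^{-d/2}\ge cT^{1+r/2}$, which is (15). □

## 4. CONSTRUCTION OF A COHERENT OBSERVER

Counting the outputs of a fixed channel is coherent. Its cost, however, depends on the number of outputs, which may far exceed the rank. We remove the excess by feedback. Linear relations among the $w_z$ let us change the frequencies of the outputs without changing their normalized likelihoods.

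**Result 3.** Let the model be regular and $\delta_r<\varepsilon<1$. For all large $T$ there are coherent observers, with loss at most $\varepsilon$ at every $\theta$, that fit into $T^{(r+d)/2}(\ln T)^C$ states.

*Proof.* Choose $\varepsilon_1\in(\delta_r,\varepsilon)$ and $\eta\in(0,1)$ with $(1-\eta)^3(1-\varepsilon_1)\ge1-\varepsilon$.

*Pilot stage.* The open sets $\{\theta:\delta(W,\theta)<\varepsilon_1\}$, with $W$ of rank at most $r$, cover $\Theta$. Take a finite subcover and $\rho>0$ such that every ball of radius $\rho$ in $\Theta$ lies in one of its members.

By identifiability and compactness, the cell probabilities of some finite partition of $\mathscr Y$ uniformly separate all parameters at distance at least $\rho$. For a suitable constant $t_0$, the first $t_0$ cell labels therefore give a minimum-distance estimate within $\rho$ of $\theta$, with probability at least $1-\eta$. The observer keeps these labels permanently. It uses them to select a channel $W=(w_z)_{z\le L}$ from the subcover, so that $\delta(W,\theta)<\varepsilon_1$ with probability at least $1-\eta$.

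*Main stage.* Count time from the end of the pilot stage. Put
$$V=\Big\{v\in\mathbb R^L:\sum_zv_zw_z=0\Big\}.$$
Then $\dim V^\perp\le r+1$, and $q(\theta)=(q_z(\theta))_z$ lies in $V^\perp$ for every $\theta$. Let $N_t\in\mathbb Z^L$ hold the output counts, and let $R_t$ be its orthogonal projection on $V$. The next observation is passed through the channel
$$\big((1+v_{t,z})\,w_z\big)_{z\le L},\qquad v_t=-\eta R_t/|R_t|, \tag{18}$$
with $v_t=0$ when $R_t=0$. This is a channel because $v_t\in V$ and $|v_t|<1$. The state consists of the pilot labels and $N_t$.

Up to a factor free of $\theta$, the probability of a path is the pilot probability times $\prod_zq_z(\theta)^{N_{t,z}}$. This depends only on the last state, so the observer is coherent. The information of (18) is at least $(1-\eta)J_W$. By (10), the loss is at most
$$1-(1-t_0/T)(1-\eta)^2(1-\varepsilon_1),$$
which is at most $\varepsilon$ for large $T$.

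*Range of the counts.* Let $Q=\operatorname{diag}q(\theta)$, and let $q_*>0$ bound its diagonal entries below for all $\theta$ and all selectable channels. The conditional mean of $N_{t+1}-N_t$ is $q(\theta)+Qv_t$, and $|R_{t+1}-R_t|\le1$. With $c_0=\eta q_*$ we obtain
$$\mathsf E_\theta\big[|R_{t+1}|^2\mid\text{past}\big]\le|R_t|^2-2c_0|R_t|+1.$$
By Jensen's inequality, $|R_t|$ has drift at most $-c_0/2$ whenever $|R_t|\ge1/c_0$. As in the standard drift argument [14], take $\zeta=c_0/4$ and use $e^x\le1+x+x^2$ for $|x|\le1$. This gives
$$\mathsf E_\theta e^{\zeta|R_{t+1}|}\le(1-\zeta^2)\,\mathsf E_\theta e^{\zeta|R_t|}+C,$$
so these expectations are bounded.

Put $\sigma_t=\sum_{j<t}v_j\in V$. The process $\xi_t=N_t-tq(\theta)-Q\sigma_t$ is a martingale with bounded increments. Moreover
$$q_*|\sigma_t|^2\le\sigma_t\cdot Q\sigma_t=\sigma_t\cdot(R_t-\xi_t),$$
whence $q_*|\sigma_t|\le|R_t|+|\xi_t|$. Apply a union bound to $R_t$ and Doob's inequality to $\xi_t$. With probability tending to one uniformly in $\theta$,
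$$|R_t|\le(\ln T)^2,\qquad|N_t-tq(\theta)|\le C\sqrt T\ln T\qquad\text{for all }t\le T-t_0. \tag{19}$$

*Number of states.* Take a $T^{-1/2}$-net of $\Theta$ with at most $CT^{d/2}$ points. Under (19), for some net point $\theta'$, the vector $x=N_t-tq(\theta')$ has norm at most $C\sqrt T\ln T$. Let $E$ be the subspace of $V^\perp$ where the coordinates sum to zero. It has dimension at most $r$ and contains
$$x-R_t+\Big(\sum_zR_{t,z}\Big)q(\theta').$$
So $x$ is within $C(\ln T)^2$ of $E$. For fixed $t$ and $\theta'$, this leaves at most $C(\sqrt T\ln T)^r(\ln T)^{2L}$ integer vectors $N_t$. Summing over the net and the finitely many pilot records finishes the proof. □

## 5. COMPLETE TRADE-OFF BETWEEN MEMORY AND LOSS

It remains to evaluate $\delta_r$. Put $\kappa=\min\{k,d\}$. We say that the model has *full rank* if the Jacobian of $y\mapsto\psi_\theta(y)$ has rank $\kappa$ at some $(y,\theta)$. For regular models this is automatic when $k=1$ or $d=1$.

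Example 1 has full rank with $\kappa=k$. Its first score component $(g-1)/m$ determines $g$ smoothly. The other components are $\alpha g\,(y-\bar y_\beta)/m$, where $\bar y_\beta$ is the mean of $g$. Hence $y$ is a smooth function of the score.

The lower bound below resembles Korovkin's saturation theorem for positive linear operators [15].

**Lemma 5.** For a regular model of full rank, $c\,r^{-2/\kappa}\le\delta_r\le C\,r^{-2/\kappa}$ for all $r\ge1$.

*Proof.* For the upper bound, divide $\mathscr Y$ (if $k\le d$), or a cube containing all score values (if $k>d$), into $\lfloor(r+1)^{1/\kappa}\rfloor^\kappa$ equal cubes. The score varies by at most $Cr^{-1/\kappa}$ on each resulting cell, and (3) applies.

For the lower bound, fix $\theta$ and $\kappa$ components $\psi'$ of the score that form a submersion near an interior point of $\mathscr Y$. The law of $\psi'(y)$ dominates a multiple of Lebesgue measure on some cube. Place in that cube $2(r+1)$ disjoint balls with centres $x_l$ and radius $h=cr^{-1/\kappa}$, and put
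$$\varphi_l(y)=\big(1-|\psi'(y)-x_l|/h\big)_+.$$
These functions have disjoint supports and satisfy $\|\varphi_l\|^2\ge ch^\kappa$ in $L_2(\mathsf P_\theta)$.

For a channel of rank at most $r$, the map $\varphi\mapsto\mathsf E_\theta[\varphi\mid Z]$ is an $L_2$ contraction whose range has dimension at most $r+1$. Its squared Hilbert–Schmidt norm is thus at most $r+1$, and so
$$\sum_l\frac{\|\mathsf E_\theta[\varphi_l\mid Z]\|^2}{\|\varphi_l\|^2}\le r+1.$$
Consequently $\sum_l\mathsf E_\theta\operatorname{Var}(\varphi_l\mid Z)\ge c(r+1)h^\kappa\ge c$.

Let $y,y'$ be conditionally independent copies of the observation given $Z$. At most two of the differences $\varphi_l(y)-\varphi_l(y')$ are nonzero. Therefore
$$c\le\tfrac12\mathsf E_\theta\sum_l\big(\varphi_l(y)-\varphi_l(y')\big)^2\le h^{-2}\,\mathsf E_\theta|\psi_\theta(y)-\psi_\theta(y')|^2\le Ch^{-2}\delta(W,\theta).\qquad\square$$

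Let $b(\varepsilon)$ be the infimum of $\limsup_T\ln M_T/\ln T$ over all sequences of coherent observers that fit into $M_T$ states and have loss at most $\varepsilon$ at every $\theta$.

**Result 4.** Let the model be regular and factorial, let $0<\varepsilon<1/d$, and put $r(\varepsilon)=\min\{r:\delta_r\le\varepsilon\}$. Then
$$b(\varepsilon)\ge\frac{r(\varepsilon)+d}2,$$
with equality whenever $\varepsilon$ is not one of the numbers $\delta_r$. If the model also has full rank, then
$$c\,\varepsilon^{-\kappa/2}\le b(\varepsilon)\le C\,\varepsilon^{-\kappa/2}, \tag{20}$$
with constants depending only on the model. When $k\le d$, the order (20) is attained without overflow by a histogram on a uniform grid.

*Proof.* The first assertion combines Results 2 and 3. Together with Lemma 5 they give (20). For $k\le d$, the grid in Lemma 5 does not depend on $\theta$. With $n=O(\varepsilon^{-k/2})$ cells, its histogram is coherent, has loss at most $\varepsilon$, and has at most $(T+1)^n$ states. □

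In particular, under the assumptions of (20), no coherent observer with polynomially many states has loss tending uniformly to zero. The last result shows that coherence is the cause.

**Result 5.** Let the model be regular and $0<\varepsilon<1$, and drop Requirement (6).

1. For large $T$, loss at most $\varepsilon$ at every $\theta$ is attained with $O(T^d)$ states.
2. Suppose $m$ extends continuously to $\mathscr Y$ times a complex neighbourhood of $\Theta$, holomorphically in $\theta$, as it does in Example 1. Then the same loss is attained by a Bayes-closed description (11) with $n=O(\ln^d(2/\varepsilon))$ entries. Its increments can be rounded so that it has $O(T^n)$ states.

*Proof.* The score of $S_T$ is the best mean-square predictor of $\sum_t\psi_\theta(y_t)$ from $S_T$. If $S_T$ determines $\sum_tg_\theta(y_t)$, comparison with the centred version of this sum bounds the loss by
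$$\tfrac1d\,\mathsf E_\theta|J^{-1/2}(\psi_\theta-g_\theta)|^2. \tag{21}$$

For part 1, run the pilot stage of Section 4 and then accumulate the score at the pilot estimate, rounded to a fixed fine grid. This takes $d$ integer counters of range $O(T)$. Applying (21) conditionally on the pilot bounds the loss by $t_0/T+C(\eta+\rho^2)$, plus an arbitrarily small rounding term.

For part 2, we use polynomial approximation in the spirit of [6]. Let $f_i(y)$ be the coefficients of $\ln m(y;\cdot)$ on the nonconstant tensor Legendre polynomials on $\Theta$ of degree at most $j$ in each variable. They have the form (11), with $n=(j+1)^d-1$.

By analyticity, the gradient of the truncated expansion is uniformly within $Ce^{-cj}$ of $\psi_\theta$. It is a linear combination of the $f_i$, so it may serve as $g_\theta$. Take $j=O(\ln(2/\varepsilon))$ such that (21) is at most $\varepsilon/2$. Rounding the $f_i$ to a sufficiently fine fixed grid keeps it below $\varepsilon$. □

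For Example 1, where $d=k+1$, the three regimes compare as follows. The loss $\varepsilon$ is small and fixed, and $T\to\infty$.

| *Observer* | *Bits divided by* $\log_2T$ |
|---|---|
| unrestricted | at most $k+1$ |
| Bayes-closed, with rounded increments | $O(\ln^{k+1}(1/\varepsilon))$ |
| sequentially coherent | of exact order $\varepsilon^{-k/2}$ |

## 6. CONCLUDING REMARKS

For regular factorial models we have found how far the coherence of [1] can be strengthened:

- the Bayes-closed descriptions (11) never have the stronger property beyond $n$ steps, unless they are trivial;
- the memory exponent of sequential coherence is governed by the linear rank of a channel applied to one observation;
- for analytic models of full rank, this exponent grows as a power of $1/\varepsilon$, while a power of $\ln(1/\varepsilon)$ suffices for Bayes-closed descriptions.

The results concern independent observations on a compact cube and a fixed loss. At the threshold values $\varepsilon=\delta_r$ the exact exponent is not determined. Exponential families are not factorial and lie outside the lower bound.

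Two questions remain. First, Lemma 2 uses (6) exactly, so our argument gives no bound when a small violation of coherence is tolerated. Second, we do not know whether channels of rank $r$ improve on quantizers with $r+1$ cells in the leading constant of $\delta_r$. This decides whether the feedback of Section 4 gains anything to leading order as $\varepsilon\to0$.
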